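# The Cost of Tangent Projection on the Spectral Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Three recent optimizers keep a weight matrix on the spectral sphere by rescaling it after each step. MuonH-spec ignores the tangent space, SSO solves the tangent-space steepest descent problem exactly, and MACRO-spec projects the momentum once. The sphere is not smooth where the top singular value repeats, and every stationary point with a gradient of rank at least two lies there. We prove stochastic convergence rates for all three methods with no spectral-gap assumption. Stationarity requires the gradient to be supported on the top singular subspace, with a multiplier matrix that is symmetric and semidefinite. MuonH-spec attains all three conditions, SSO attains the first two, and MACRO-spec attains the first. This hierarchy is sharp: on linear losses, SSO and MACRO-spec can stay suboptimal by a constant for arbitrarily small learning rates. The tangent-space step therefore weakens the worst-case guarantee.

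## 1 Introduction

Norm constraints on weights are a natural companion to Muon [6]. Xie et al. [2] introduced the Spectral Sphere Optimizer (SSO), which takes the steepest tangent direction under the spectral norm. An, Li, Goldfarb and Ma [1] proposed MACRO, which replaces the inner solver of SSO by one projection. They compare its spectral version with SSO and with MuonH-spec, a heuristic baseline that has no tangent step.

None of the three has a convergence guarantee on the whole spectral sphere. Yang and Lai [3] point this out for SSO and the baseline. The theorem of [1] concerns smooth compact manifolds, and its appendix argues that it extends to the spectral sphere because the top singular value is almost surely simple. This extension cannot hold. At a smooth point, the Riemannian gradient is a rank-one modification of the gradient $G$, so its norm is at least $\sigma_2(G)$. On a linear loss of rank two, no algorithm can make it small. Further related work is discussed in Appendix A.

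The iterates must therefore approach the nonsmooth part of the sphere, where the tangent space can change abruptly from one step to the next. This raises a question:

> *What does the tangent-space step do to the points that a spectral-sphere optimizer finds?*

The table gives the answer in terms of the three conditions of Section 2.

| Optimizer | Tangent step | Support | Symmetric multiplier | Semidefinite multiplier (KKT) |
|---|---|---|---|---|
| MuonH-spec | none | yes | yes | yes |
| SSO | exact | yes | yes | can fail |
| MACRO-spec | one projection | yes | can fail | can fail |

We make four contributions.

1. **Gap-Free Convergence (Section 3).** We prove rates for the unmodified methods, with momentum, noise and nonconvex losses. The main tool is a resolvent correction that cancels the oscillation of the tangent space.
2. **Sign Effect (Section 4.1).** SSO can stay forever near a non-KKT point of a $4\times4$ linear problem.
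3. **Symmetry Effect (Section 4.2).** MACRO-spec can stop rotating the weights on a $2\times2$ linear problem. With the exact projection in place of rescaling, this happens on an open set of losses and initializations.
4. **Effective-Rank Effect (Section 4.3).** Both defects are limited when the gradient has large effective rank. MACRO-spec recovers symmetry above the sharp threshold $\|G\|_*/\|G\|_2=2$.

## 2 Notation and Preliminaries

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a compact SVD, $\operatorname{msign}(U\Sigma V^\top)=UV^\top$. The letter $C$ denotes an absolute constant that may change between occurrences.

**The spectral sphere.** After rescaling the variable, the radius is one:
$$\mathcal M=\{W\in\mathbb R^{m\times n}:\|W\|_2=1\},\qquad d=\min\{m,n\}.$$
A *top pair* of $W\in\mathcal M$ consists of unit vectors $u,v$ with $Wv=u$, and hence $W^\top u=v$.

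**Stationarity.** For a loss $\mathcal L$, write $G=\nabla\mathcal L(W)$, $X=I-W^\top W$ and $Y=I-WW^\top$. Define
$$\mathcal E_{\rm supp}=\|GX^{1/2}\|_*+\|Y^{1/2}G\|_*,\qquad \mathcal E_{\rm sym}=\|G-WG^\top W\|_F,\qquad \mathcal E_{\rm kkt}=\|G\|_*-|\langle G,W\rangle|.$$

**Proposition 1 (Three levels of stationarity).** *Let $W\in\mathcal M$, let the columns of $V$ be an orthonormal basis of $\ker X$, and let $U=WV$.*

- *$\mathcal E_{\rm supp}=0$ if and only if $G=USV^\top$ for some matrix $S$, called the multiplier.*
- *$\mathcal E_{\rm sym}=0$ if and only if, in addition, $S$ is symmetric.*
- *$\mathcal E_{\rm kkt}=0$ if and only if, in addition, $S\succeq0$ or $S\preceq0$.*

The last condition is the KKT condition $G\in\mathbb R\,\partial\|W\|_2$; see [10]. The second says that the Riemannian gradient vanishes on the manifold of matrices in $\mathcal M$ with the same top multiplicity. All three residuals are continuous on the compact set $\mathcal M$, so each tends to zero exactly when the distance to its zero set does.

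## 3 Spectral-Sphere Algorithms and Convergence

### 3.1 The Three Algorithms

> **Algorithm 1.** Input: $W_0\in\mathcal M$, $\eta\in(0,\frac14]$, $\beta\in[0,1)$. For $t=0,1,\dots$:
>
> 1. Draw a stochastic gradient $\widehat G_t$. Set $M_t=\beta M_{t-1}+(1-\beta)\widehat G_t$, with $M_0=\widehat G_0$.
> 2. Take any top pair of $W_t$ and set $\Theta_t=u_tv_t^\top$.
> 3. Choose the direction:
>    - **MuonH-spec:** $O_t=\operatorname{msign}(M_t)$.
>    - **SSO:** $O_t\in\arg\max\{\langle M_t,O\rangle:\|O\|_2\le1,\ \langle\Theta_t,O\rangle=0\}$.
>    - **MACRO-spec:** $O_t=\operatorname{msign}(M_t-\langle M_t,\Theta_t\rangle\Theta_t)$.
> 4. Set $W_{t+1}=(W_t-\eta O_t)/\|W_t-\eta O_t\|_2$.

Step 4 is the rescaling used in the experiments of [1, 2]. The formal statement of MACRO uses the *exact projection* instead. That map lowers every singular value above one to one, and if there is none, raises the largest to one. We use rescaling unless stated otherwise.

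### 3.2 Gap-Free Convergence

**Assumption 1.** On the ball $\|W\|_2\le1$, we have $\|\nabla\mathcal L(W)\|_*\le\Gamma$ and $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le\Gamma\|W-W'\|_2$.

**Assumption 2.** Conditionally on the past, $\widehat G_t$ has mean $G_t=\nabla\mathcal L(W_t)$ and $\mathbb E\|\widehat G_t-G_t\|_F^2\le\sigma^2$.

Write $\operatorname{avg}x_t=\frac1T\sum_{t<T}\mathbb E x_t$, and set
$$\varepsilon=\Gamma\Big(\frac1{\eta T}+\sqrt\eta+\frac\eta{1-\beta}\Big)+\sigma\sqrt d\,\Big(\sqrt{1-\beta}+\frac1{(1-\beta)T}\Big).$$
For $\eta=\frac14T^{-3/4}$ and $\beta=1-T^{-1/2}$, we have $\varepsilon\le(5\Gamma+2\sigma\sqrt d)\,T^{-1/4}$.

**Theorem 1 (Convergence without a spectral gap).** *Under Assumptions 1 and 2, for every $W_0\in\mathcal M$:*

1. *MuonH-spec satisfies $\operatorname{avg}\mathcal E_{\rm kkt}(W_t)\le C\varepsilon$.*
2. *SSO satisfies $\operatorname{avg}\mathcal E_{\rm sym}(W_t)^3\le C\Gamma^2\varepsilon$.*
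3. *All three methods satisfy $\operatorname{avg}\mathcal E_{\rm supp}(W_t)^2\le C\Gamma\varepsilon$, with either rescaling or the exact projection.*

The dimension enters only through the noise term. All proofs are in Appendix B.

Part 1 is short, because rescaling acts as weight decay with a coefficient in $[-1,1]$. Parts 2 and 3 are harder. When the top singular values cross, a tangent step followed by rescaling can raise the loss by order $\eta$. We construct a comparison matrix $Z_t$ with three properties:

- It has $\|Z_t\|_2\le1$.
- It has the same normal component as $O_t$.
- The total of $\eta\langle G_t,O_t-Z_t\rangle$ is at most the total decrease of the loss, up to small errors.

The first two properties give $\langle M_t,O_t-Z_t\rangle\ge0$ at every step, and the third makes this quantity small on average.

**Corollary 1 (Gap collapse).** *In the setting of Theorem 1(3), for each $\ell\le d$,*
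$$\operatorname{avg}\Big[(1-\sigma_\ell(W_t))\Big(\sum_{i\ge\ell}\sigma_i(G_t)\Big)^2\Big]\le C\Gamma\varepsilon .$$

Thus a uniform spectral gap is impossible unless the gradients approach rank at most one. In particular, the Wedin bound $\eta/(1-\sigma_2)$, used in [1] for the rotation angle, is then not $O(\eta)$.

## 4 Effects of the Tangent Step on Stationarity

The examples below use $\mathcal L(W)=-\langle A,W\rangle$ with exact gradients. Then $M_t=-A$ for every $\beta$, and $\min_{\mathcal M}\mathcal L=-\|A\|_*$. Every iterate in these examples has a simple top singular value, so tie-breaking plays no role.

### 4.1 Sign Effect: The Exact Tangent Step

**Theorem 2.** *Let $A=\operatorname{diag}(-1,79,5,5)$. For every sufficiently small $\eta>0$ there is $W_0\in\mathcal M$ from which the SSO iterates are uniquely determined and satisfy, uniformly in $t$,*
$$W_t=I+O(\eta),\qquad \mathcal L(W_t)-\min_{\mathcal M}\mathcal L=\mathcal E_{\rm kkt}(W_t)=2+O(\eta).$$

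At $I$ the multiplier $-A$ is symmetric but indefinite. This point is not even a local minimizer, since lowering the $(1,1)$ entry keeps the matrix on the sphere and lowers the loss.

> **Key Takeaway:** SSO approaches critical points of a fixed-multiplicity manifold, but it can fail to release a singular value that should leave the top.

### 4.2 Symmetry Effect: The One-Step Projection

Let $h=\eta/\sqrt2$ and
$$A=\begin{pmatrix}4&1/8\\15/8&2\end{pmatrix},\qquad W^{(1)}=\begin{pmatrix}1&0\\0&1-2h\end{pmatrix},\qquad W^{(2)}=\begin{pmatrix}1-h&h\\h&1-h\end{pmatrix}.$$
Although $\det A>0$, the matrix $A-\langle A,\Theta\rangle\Theta$ has negative determinant at both points. Its matrix signs there are the reflections $\pm\frac1{\sqrt2}\left(\begin{smallmatrix}-1&1\\1&1\end{smallmatrix}\right)$. So MACRO-spec alternates between $W^{(1)}$ and $W^{(2)}$. Its loss is $-6+4h$, while the minimum is $-25/4$.

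**Theorem 3.** *Consider MACRO-spec with $m=n=2$.*

1. *For every $\kappa<2$ there are $A$ with $\|A\|_*>\kappa\|A\|_2$ and $\gamma>0$ with the following property. For every $\eta\le\frac14$, under either rescaling or the exact projection, there is a 2-cycle on which*
$$\mathcal E_{\rm sym}(W_t)\ge\gamma,\qquad \mathcal L(W_t)-\min_{\mathcal M}\mathcal L\ge\gamma. \tag{1}$$
2. *Under the exact projection there is $\gamma>0$ such that, for every $\eta\le\frac14$, the bounds (1) hold for all $t$ on a nonempty open set of pairs $(A,W_0)\in\mathbb R^{2\times2}\times\mathcal M$ with $\|A\|_*<3$.*

> **Key Takeaway:** Projecting before the matrix sign can turn every update into a reflection, which freezes the polar factor of the weights.

### 4.3 Effective-Rank Effect: When the Defects Are Small

**Theorem 4.** *Under Assumptions 1 and 2:*

1. *$\operatorname{avg}\mathcal E_{\rm kkt}(W_t)\le j\operatorname{avg}\|G_t\|_2+C\varepsilon$, where $j=1$ for SSO and $j=2$ for MACRO-spec.*
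2. *MACRO-spec satisfies $\operatorname{avg}\big[(\|G_t\|_*-2\|G_t\|_2)_+^2\;\mathcal E_{\rm sym}(W_t)^2\big]\le C\Gamma^3\varepsilon$.*

By Theorem 3(1), the coefficient $2$ in part 2 cannot be lowered. Part 1 says that, relative to $\|G\|_*$, the KKT defect is at most $j$ divided by the effective rank $\|G\|_*/\|G\|_2$. This is consistent with the similar validation losses of the three methods in [1].

> **Key Takeaway:** The tangent step costs at most two leading singular values of the gradient in the KKT residual.

## 5 Conclusions

All three methods admit gap-free guarantees on the spectral sphere, but for three different notions of stationarity. Only the method without a tangent step always attains the KKT condition.

Our analysis uses exact matrix signs and exact top pairs. We do not claim that the powers of the residuals in Theorem 1 are optimal. Under rescaling, our counterexamples use special initializations, and whether almost every initialization avoids such behavior remains open.

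## A Related Works

**Manifold-constrained Muon.** The rates in [1, 3, 4] require a smooth manifold or a uniformly smooth return map, which the spectral sphere lacks. Zhao [5] preserves the spectral norm exactly when the step is smaller than the spectral gap. The closest result to ours is the hybrid MCSD–PGD of Yang and Lai [3]. It covers closed sets, including the spectral sphere, by using exact gradients, backtracking and a switch to projected gradient descent near nonsmooth points. Its accumulation points are Bouligand stationary. Our results are finite-time and stochastic, and they concern the update rules of [1, 2], where MuonH-spec also appears under the name MuonSphere.

**Frank–Wolfe methods.** Muon with a fixed weight decay is a Frank–Wolfe method on the spectral ball [7, 8]. Theorem 1(1) adapts that argument. Our momentum estimate is the standard one from [9].

**Nonsmooth spectral optimization.** Multiplier matrices and the role of their sign are classical [10, 11]. The expression $G-WG^\top W$ is the canonical gradient on the Stiefel manifold [12]. The idea that oscillations normal to a stratum average out comes from the study of subgradient methods [13, 14], for which rates appear in [15]. Those results concern subgradient steps rather than matrix-sign steps. Removing an oscillating term by a small correction is the perturbed test function method [16]. The particular correction below, and the comparison matrix built from it, are to our knowledge new.

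## B Theoretical Supplementary Materials

### B.1 Proof of Proposition 1

The kernels of $X$ and $Y$ are the ranges of $V$ and $U$, which gives the first claim.

If $G=WG^\top W$, then $G=(WW^\top)^kG(W^\top W)^k$ for all $k$. Letting $k\to\infty$ gives $G=USV^\top$. For such $G$ we have $WG^\top W=US^\top V^\top$, which gives the second claim.

Finally, let $G=\sum_i\sigma_ia_ib_i^\top$ be a compact SVD. Then $|\langle G,W\rangle|=\|G\|_*$ exactly when $Wb_i=\pm a_i$ for all $i$, with a common sign. This means that $b_i\in\ker X$ and $G=\pm W\sum_i\sigma_ib_ib_i^\top$, which is the third claim. ∎

### B.2 Basic Estimates

Put $e_t=\|M_t-G_t\|_*$ and $\Delta_t=W_{t+1}-W_t$. We drop the index $t$ when no confusion arises. Let $j=0,1,2$ for MuonH-spec, SSO and MACRO-spec, respectively.

**Lemma 1.**

*(a) There is $\mu\in\mathbb R$ such that $\Phi=M-\mu\Theta$ satisfies $f:=\|\Phi\|_*=\langle\Phi,O\rangle\le2(\Gamma+e)$. Moreover, $\langle M,O\rangle\ge\|G\|_*-j\|G\|_2-3e$. For SSO, $\langle M,O\rangle=f$.*

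*(b) We have $\|\Delta\|_2\le2\eta$, and*
$$\Delta=-\eta(O-\lambda W)+\eta N\quad\text{with }|\lambda|\le1. \tag{2}$$
*Under rescaling, $\|N\|_2\le2\eta$. Under the exact projection, $\lambda=0$, $\|N\|_2\le1$, and $N$ is a linear combination of matrices $uv^\top$ formed from top pairs of $W_{t+1}$.*

*(c) We have $\operatorname{avg}e\le2\varepsilon$ and $\operatorname{avg}\langle G,-\Delta/\eta\rangle\le2\varepsilon$.*

*Proof.* (a) For MuonH-spec take $\mu=0$. For MACRO-spec take $\mu=\langle M,\Theta\rangle$. Then $|\mu|\le\|M\|_2$, so $\langle M,O\rangle\ge f-|\mu|\ge\|M\|_*-2\|M\|_2$.

For SSO take $\mu$ minimizing $\|M-\mu\Theta\|_*$. By the minimax theorem, $\langle M,O\rangle=\langle\Phi,O\rangle=f\le\|M\|_*$. Since $\Theta$ has rank one, $f\ge\|M\|_*-\|M\|_2$.

In all three cases $f\le2\|M\|_*$. Replacing $M$ by $G$ in the lower bounds costs at most $3e$.

(b) Under rescaling let $s=\|W-\eta O\|_2$ and $\lambda=(1-s)/\eta\in[-1,1]$. Then $\Delta=\eta(\lambda W_{t+1}-O)$, which is (2) with $N=\lambda\Delta$. The exact projection keeps the singular vectors and moves some singular values to one. Each moves by at most $\eta$, because $|s-1|\le\eta$.

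(c) Let $\xi_t=\widehat G_t-G_t$. Unrolling the momentum gives
$$M_t-G_t=\sum_{i=1}^t\beta^{t-i+1}(G_{i-1}-G_i)+\Big[\beta^t\xi_0+(1-\beta)\sum_{i=1}^t\beta^{t-i}\xi_i\Big].$$
The first sum has nuclear norm at most $2\Gamma\eta/(1-\beta)$. The bracket has mean squared Frobenius norm at most $\sigma^2(\beta^{2t}+1-\beta)$. Using $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ and averaging gives the first bound.

Smoothness gives $-\langle G_t,\Delta_t\rangle\le\mathcal L(W_t)-\mathcal L(W_{t+1})+2\Gamma\eta^2$. The second bound follows by telescoping, since $\mathcal L$ varies by at most $2\Gamma$ on the ball. ∎

**Proof of Theorems 1(1) and 4(1).** By (a) and (b),
$$\langle G,-\Delta/\eta\rangle\ge\langle M,O\rangle-e-|\langle G,W\rangle|-2\eta\Gamma\ge\mathcal E_{\rm kkt}-j\|G\|_2-4e-2\eta\Gamma .$$
Average and apply (c). ∎

### B.3 The Resolvent Correction

Let $\delta=\sqrt\eta\le\frac12$ and $r=(1-\delta)/(1+\delta)$, so that $\delta=(1-r)/(1+r)$. For $\|W\|_2\le1$ define
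$$P=(1-r)(I-rWW^\top)^{-1},\qquad Q=(1-r)(I-rW^\top W)^{-1},$$
$$g(W)=\delta\,WQ,\qquad \mathcal T_WE=P\,\frac{E+rWE^\top W}{1+r}\,Q .$$
We have $0\prec P,Q\preceq I$. Hence $\|g(W)\|_2\le\delta$ and $\|\mathcal T_WE\|_2\le\|E\|_2$. We repeatedly use $\psi(WW^\top)W=W\psi(W^\top W)$, which holds for any function $\psi$.

**Lemma 2.** *The derivative of $g$ at $W$ is $\mathcal T_W$, and*
$$\|\mathcal T_WE-\mathcal T_{W'}E\|_2\le(2/\delta)\,\|W-W'\|_2\,\|E\|_2 .$$
*For every top pair $(u,v)$ of $W\in\mathcal M$, we have $\mathcal T_W(uv^\top)=uv^\top$ and $u^\top(\mathcal T_WE)v=u^\top Ev$.*

*Proof.* The derivative of $W(I-rW^\top W)^{-1}$ in the direction $E$ is
$$(I-rWW^\top)^{-1}(E+rWE^\top W)(I-rW^\top W)^{-1}.$$
Multiplying by $\delta(1-r)=(1-r)^2/(1+r)$ gives the first claim.

By the resolvent identity, $P$ and $Q$ are Lipschitz in $W$ with constant $2r/(1-r)=(1-\delta)/\delta$. The middle factor of $\mathcal T_WE$ is Lipschitz with constant $(1-\delta)\|E\|_2$. Since $2(1-\delta)/\delta+1-\delta\le2/\delta$, the second claim follows.

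The last claims follow from $Pu=u$, $Qv=v$, $Wv=u$ and $W^\top u=v$. ∎

For $W\in\mathcal M$, $\|O\|_2\le1$ and $|\lambda|\le1$, define the comparison matrix
$$Z=\mathcal T_WO+\lambda(W-\mathcal T_WW).$$

**Lemma 3.**

*(a) $u^\top Zv=u^\top Ov$ for every top pair of $W$.*

*(b) $\|Z\|_2\le1$, $\ I-Z^\top Z\succeq X-\delta I$, and $I-ZZ^\top\succeq Y-\delta I$.*

*(c) $\|W^\top Z-Z^\top W\|_2\le2\delta$.*

*Proof.* Part (a) follows from Lemma 2.

(b) Since $\mathcal T_WW=P(W-\frac r{1+r}WX)Q$, we have
$$Z=PFQ+\lambda W(I-Q^2),\qquad F=\frac{O+r(WO^\top W+\lambda WX)}{1+r}.$$
In the factorization
$$WO^\top W+\lambda WX=\begin{bmatrix}W&Y^{1/2}\end{bmatrix}\begin{bmatrix}O^\top&0\\0&\lambda W\end{bmatrix}\begin{bmatrix}W\\X^{1/2}\end{bmatrix},$$
every factor has norm at most one. Thus $\|F\|_2\le1$. Next,
$$Z=\begin{bmatrix}P&(I-P^2)^{1/2}\end{bmatrix}\begin{bmatrix}FQ\\ \lambda W(I-Q^2)^{1/2}\end{bmatrix},$$
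and the first factor has norm one. Therefore
$$Z^\top Z\preceq Q^2+(I-Q^2)W^\top W=I-(I-Q^2)X\preceq I.$$
If $x$ is an eigenvalue of $X$, the corresponding eigenvalue of $Q^2X$ is
$$\frac{(1-r)^2x}{(1-r+rx)^2}\le\frac{1-r}{4r}=\frac{\delta}{2(1-\delta)}\le\delta .$$
This gives $I-Z^\top Z\succeq X-\delta I$. Transposing $W$ and $O$ gives the other inequality.

(c) The matrix $W^\top(W-\mathcal T_WW)$ is a function of $W^\top W$, so it is symmetric. From $rQW^\top W=Q-(1-r)I$ we obtain
$$W^\top\mathcal T_WO=Q\,\frac{W^\top O+O^\top W}{1+r}\,Q-\delta\,O^\top WQ .$$
The first term is symmetric, and the second has norm at most $\delta$. ∎

Let $\mathcal T_t=\mathcal T_{W_t}$, and let $Z_t$ be built from $W_t,O_t,\lambda_t$. By Lemma 3(a) and (b),
$$D_t:=\langle M_t,O_t-Z_t\rangle=\|\Phi_t\|_*-\langle\Phi_t,Z_t\rangle\ge0. \tag{3}$$
Put $\zeta_t=D_t+e_t+\delta\Gamma$. Call a matrix field $\Xi$ on $\mathcal M$ *$b$-regular* if $\|\Xi(W)\|_*\le b$ and $\|\Xi(W)-\Xi(W')\|_*\le b\|W-W'\|_2$.

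**Lemma 4.** *We have $\operatorname{avg}\zeta\le C\varepsilon$. Under rescaling, every $b$-regular field with $\langle\Xi(W),W\rangle\equiv0$ also satisfies*
$$|\operatorname{avg}\langle\Xi(W_t),Z_t\rangle|\le Cb\varepsilon/\Gamma. \tag{4}$$

*Proof.* Let $\Xi$ be any $b$-regular field, and write $\Xi_t=\Xi(W_t)$ and $g_t=g(W_t)$. Summation by parts gives
$$\Big|\sum_{t<T}\langle\Xi_t,g_{t+1}-g_t\rangle\Big|\le2b\delta+2Tb\eta\delta .$$
By Lemma 2, $\|g_{t+1}-g_t-\mathcal T_t\Delta_t\|_2\le4\eta^2/\delta=4\eta\delta$. Hence
$$|\operatorname{avg}\langle\Xi_t,\mathcal T_t\Delta_t/\eta\rangle|\le b\Big(\frac{2\delta}{\eta T}+6\delta\Big)\le\frac{6b\varepsilon}\Gamma. \tag{5}$$

Applying $\mathrm{Id}-\mathcal T_t$ to (2) gives
$$O-Z=-\Delta/\eta+\mathcal T_t\Delta/\eta+(N-\mathcal T_tN).$$
The last term has spectral norm at most $4\delta$. Under rescaling this follows from $\|N\|_2\le2\eta$. Under the exact projection it follows from $N=\mathcal T_{t+1}N$ and Lemma 2.

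Now pair the identity with $G$, which is a $\Gamma$-regular field. Lemma 1(c) and (5) give $\operatorname{avg}\langle G,O-Z\rangle\le12\varepsilon$. Since $D\le\langle G,O-Z\rangle+2e$, the first claim follows.

Under rescaling, $Z-\lambda W=\mathcal T_t(O-\lambda W)=-\mathcal T_t\Delta/\eta+\mathcal T_tN$. So (5) and $\|N\|_2\le2\eta$ give (4). ∎

### B.4 Support: Proof of Theorem 1(3) and Corollary 1

Let $\Phi=\sum_i\sigma_ia_ib_i^\top$ be a compact SVD. Expanding the squares and using (3),
$$\begin{aligned}2D&=\sum_i\sigma_i\big(\|a_i-Zb_i\|^2+b_i^\top(I-Z^\top Z)b_i\big)\\&=\sum_i\sigma_i\big(\|b_i-Z^\top a_i\|^2+a_i^\top(I-ZZ^\top)a_i\big).\end{aligned} \tag{6}$$
All terms are nonnegative. Lemma 3(b) gives $\sum_i\sigma_i\|X^{1/2}b_i\|^2\le2D+\delta f$. Since $\Theta X^{1/2}=0$, Cauchy–Schwarz yields
$$\|GX^{1/2}\|_*\le e+\|\Phi X^{1/2}\|_*\le e+\sqrt{f(2D+\delta f)} .$$
The same bound holds for $\|Y^{1/2}G\|_*$.

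If $e\le\Gamma$, then $f\le4\Gamma$, and so $\mathcal E_{\rm supp}^2\le C\Gamma\zeta$. If $e>\Gamma$, the same inequality holds because $\mathcal E_{\rm supp}\le2\Gamma$. Lemma 4 now gives Theorem 1(3).

For the corollary, let $\Pi$ project onto the orthogonal complement of the first $\ell-1$ right singular vectors of $W$. Then
$$\|GX^{1/2}\|_*\ge\sqrt{1-\sigma_\ell(W)^2}\,\|G\Pi\|_*\ge\sqrt{1-\sigma_\ell(W)}\,\sum_{i\ge\ell}\sigma_i(G).\qquad∎$$

### B.5 Symmetry: Proof of Theorems 1(2) and 4(2)

Define the following functions of $W$:
$$R=G-WG^\top W,\qquad K=\tfrac12(W^\top R-R^\top W),\qquad k=\|K\|_F\le\|R\|_F\le2\Gamma .$$

**Step 1: it suffices to bound $k$.** We have $R=WW^\top R+YR$, where
$$W^\top R=(W^\top G-G^\top W)+XG^\top W,\qquad YR=YG-WXG^\top W .$$
The symmetric part of $W^\top R$ therefore has Frobenius norm at most $\|GX\|_F$. Hence
$$\mathcal E_{\rm sym}\le k+2\|GX\|_F+\|YG\|_F\le k+2\mathcal E_{\rm supp}. \tag{7}$$

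**Step 2: $Z^\top R$ is nearly symmetric.** Let $R'=\Phi-W\Phi^\top W$. Since $W\Theta^\top W=\Theta$, we have $\|R-R'\|_*\le2e$. In particular,
$$k\le2f+2e. \tag{8}$$
By (6) and Cauchy–Schwarz,
$$\Big\|Z^\top\Phi-\sum_i\sigma_ib_ib_i^\top\Big\|_*\le\sqrt{2fD},\qquad\Big\|Z\Phi^\top-\sum_i\sigma_ia_ia_i^\top\Big\|_*\le\sqrt{2fD}.$$
Moreover,
$$Z^\top R'=Z^\top\Phi-W^\top(Z\Phi^\top)W+(W^\top Z-Z^\top W)\Phi^\top W .$$
By Lemma 3(c), $Z^\top R$ is thus within $\sqrt{8fD}+2\delta f+2e$ of a symmetric matrix in nuclear norm. Since $K$ is skew-symmetric and $\delta f\le2\zeta$,
$$|\langle K,Z^\top R\rangle|\le k\big(\sqrt{8fD}+6\zeta\big). \tag{9}$$

**Step 3: a test field orthogonal to $W$.** Let
$$\Xi(W)=k^2G-\langle G,W\rangle\,RK^\top .$$
For any $E$ we have $\langle RK^\top,E\rangle=\langle K,E^\top R\rangle$, and this equals $k^2$ at $E=W$. So $\langle\Xi,W\rangle=0$. By Assumption 1 and the product rule, $\Xi$ is $C\Gamma^3$-regular. From $\langle G,Z\rangle\ge\langle M,O\rangle-D-e$ and (9),
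$$\langle\Xi,Z\rangle\ge k^2\langle M,O\rangle-\Gamma k\sqrt{8fD}-C\Gamma^2\zeta. \tag{10}$$

**Step 4: SSO.** Here $\langle M,O\rangle=f$. Also $\Gamma k\sqrt{8fD}\le\frac12k^2f+4\Gamma^2D$. So (10) and (8) give
$$\langle\Xi,Z\rangle\ge\tfrac14k^3-C\Gamma^2\zeta .$$
Lemma 4 yields $\operatorname{avg}k^3\le C\Gamma^2\varepsilon$. Theorem 1(2) follows from (7), Theorem 1(3) and $\mathcal E_{\rm supp}\le2\Gamma$.

**Step 5: MACRO-spec.** Let $h(W)=(\|G\|_*-2\|G\|_2)_+/\Gamma$. This function takes values in $[0,1]$ and is 3-Lipschitz. So $h\Xi$ is again $C\Gamma^3$-regular and orthogonal to $W$.

Lemma 1(a) gives $h\langle M,O\rangle\ge\Gamma h^2-3e$ and $\sqrt{8fD}\le4\sqrt{\Gamma D}+2\zeta$. Multiplying (10) by $h$,
$$\langle h\Xi,Z\rangle\ge\Gamma h^2k^2-4\Gamma hk\sqrt{\Gamma D}-C\Gamma^2\zeta\ge\tfrac12\Gamma h^2k^2-C\Gamma^2\zeta .$$
Lemma 4 yields $\operatorname{avg}h^2k^2\le C\Gamma\varepsilon$. Theorem 4(2) follows from (7) and Theorem 1(3). ∎

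### B.6 Proof of Theorem 2

We construct $W$ such that one SSO step maps it to $JWJ^\top$, where $J$ is orthogonal and commutes with $A$.

**Setup.** Let $J=\operatorname{diag}(1,-1,\mathrm{Rot}_\theta)$, with eigenvalues $(z_1,\dots,z_4)=(1,-1,e^{i\theta},e^{-i\theta})$. Let
$$\Lambda=A+\tau I=\operatorname{diag}(q_1,\dots,q_4),\qquad w=(\sqrt{p_1},\sqrt{p_2},\sqrt{2p_3},0)^\top,\qquad p_4=p_3 .$$
For $s>0$ let $H$ be the unique solution of
$$(1+s)JHJ^\top=H+s\,ww^\top. \tag{11}$$
By uniqueness, $H$ is real and symmetric. In a suitable unitary eigenbasis of $J$, the matrix $\Lambda$ is unchanged, $w$ has entries $\sqrt{p_j}$, and
$$H_{jl}=\frac{s\sqrt{p_jp_l}}{(1+s)z_j\bar z_l-1}.$$
Put
$$F_j=\sum_{l\ne j}\frac{p_lq_l}{(1+s)z_j\bar z_l-1}.$$
Then $F_1$ and $F_2$ are real, and $F_4=\bar F_3$. Consider six equations in the unknowns $(p_1,p_2,p_3,\nu,\tau,\theta)$:
$$(p_j-\nu)q_j+s\operatorname{Re}F_j=0\ \ (j=1,2,3),\qquad\sum_jp_j=1,$$
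$$2\Big(\sum_jp_jq_j\Big)^2-\sum_jp_jq_j^2=0,\qquad\operatorname{Im}F_3=0 .$$
With $v=\Lambda w/\|\Lambda w\|$, they say that $Hv=\nu v$, $\|w\|=1$ and $(w^\top v)^2=\frac12$.

**Solving the equations.** At $s=0$ take $p_j=\nu=\frac14$ and $\tau=11$, so that $q=(10,90,16,16)$. The fifth equation holds because $2\cdot33^2=2178=\frac14\sum_jq_j^2$. Using $1/(e^{ix}-1)=-\frac12-\frac i2\cot\frac x2$, we get
$$-8\operatorname{Im}F_3=10\cot\tfrac\theta2-90\tan\tfrac\theta2+16\cot\theta=18\cot\tfrac\theta2-98\tan\tfrac\theta2 .$$
This has a simple zero at $\tan\frac\theta2=\frac37$.

At this point the Jacobian is block triangular. The first four equations have an invertible derivative in $(p_1,p_2,p_3,\nu)$ and zero derivative in $(\tau,\theta)$. The fifth has $\tau$-derivative $66$ and does not involve $\theta$. The sixth has nonzero $\theta$-derivative. The implicit function theorem therefore gives a smooth solution for small $s>0$.

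**The top singular vector.** As $s\to0$, the matrix $8(H-\nu I)/s$ converges. Its limit has diagonal entries $132/q_j-1$ and off-diagonal moduli $2/|z_j-z_l|$. On the indices $\{1,3,4\}$ the diagonal is $(12.2,7.25,7.25)$, and the off-diagonal moduli are $\sqrt{58}/3$, $\sqrt{58}/3$ and $29/21$.

This principal submatrix is strictly diagonally dominant, hence positive definite. So for small $s$, the matrix $H-\nu I$ has three positive eigenvalues and its kernel is spanned by $v$. Set
$$W=\frac{I-2H}{1-2\nu},\qquad\eta=\frac s{1-2\nu}.$$
Then $W=I+O(\eta)$ is positive definite, with simple top eigenvalue $1$ and $\Theta=vv^\top$. Every small $\eta>0$ arises in this way.

**The SSO direction.** Let
$$\Psi=A-\frac{\Lambda ww^\top\Lambda}{w^\top\Lambda w}.$$
It differs from $A$ by a multiple of $\Theta$, and $\Psi w=-\tau w$. At $s=0$,
$$\frac{\det\Psi}{\det A}=1-\frac{-100+8100/79+512/5}{132}>0 .$$
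So $\det\Psi<0$ for small $s$. Also, $\Psi$ is positive definite on $\{x:x_1=0,\ v^\top x=0\}$, which has dimension at least two. Hence $-\tau$ is its only nonpositive eigenvalue, and $\operatorname{msign}\Psi=I-2ww^\top$.

This matrix is orthogonal to $\Theta$, because $(w^\top v)^2=\frac12$. It is the unique maximizer of $\langle\Psi,\cdot\rangle$ on the unit ball, because $\Psi$ is invertible. The SSO direction is therefore $O=-(I-2ww^\top)$.

**Conclusion.** By (11), $W-\eta O=(1+s)JWJ^\top$. Since $J$ commutes with $A$, induction gives $W_t=J^tWJ^{-t}$. Thus $\langle A,W_t\rangle=\langle A,W\rangle=88+O(\eta)$, whereas $\|A\|_*=90$. ∎

### B.7 Proof of Theorem 3

**Coordinates.** For $z,w\in\mathbb C$, let $[z,w]$ be the real $2\times2$ matrix of the map $x\mapsto zx+w\bar x$. Its singular values are $|z|+|w|$ and $\big||z|-|w|\big|$, and
$$\langle[z,w],[z',w']\rangle=2\operatorname{Re}(z\bar z'+w\bar w').$$
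If $|w|>|z|$, then $\operatorname{msign}[z,w]=[0,w/|w|]$.

Take $A=[1+i\omega,c]$ with $\omega>0$ and $0<c<1$. Take $W=[1-\varrho,\varrho e^{i\phi}]$ with $0<\varrho<\frac12$. Then $W$ is symmetric with eigenvalues $1$ and $1-2\varrho$, and $\Theta=\frac12[1,e^{i\phi}]$. Every such $W$ satisfies
$$\mathcal L(W)-\min_{\mathcal M}\mathcal L\ge2\sqrt{1+\omega^2}-2,\qquad\mathcal E_{\rm sym}(W)\ge\sqrt2\,\omega. \tag{12}$$
The first bound holds because $\langle A,W\rangle\le2$. The second holds because the skew part of $A-WA^\top W$ is $(1+\det W)[i\omega,0]$.

Direct computation gives
$$A-\langle A,\Theta\rangle\Theta=\Big[\frac{1-c\cos\phi}2+i\omega,\ \ -e^{i\phi}\Big(\frac{1-c\cos\phi}2+ic\sin\phi\Big)\Big].$$
Hence, whenever $c|\sin\phi|>\omega$,
$$W-\eta O=\big[1-\varrho,\ e^{i\phi}(\varrho-\eta e^{i\chi})\big],\qquad\chi=\chi(\phi)=\arctan\frac{2c\sin\phi}{1-c\cos\phi}. \tag{13}$$

**Part 1.** For $\phi_0\in[\frac\pi4,\frac\pi2)$ choose
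$$c=\frac{\cos\phi_0}{2-\cos^2\phi_0},\qquad\omega=\tfrac12c\sin\phi_0,\qquad\varrho=\frac\eta{2\sin\phi_0}.$$
Then $\chi(\pm\phi_0)=\pm(\frac\pi2-\phi_0)$. So (13) sends $\varrho e^{\pm i\phi_0}$ to $\varrho e^{\pm i\phi_0}\mp i\eta=\varrho e^{\mp i\phi_0}$. The result already lies on $\mathcal M$, which gives a 2-cycle under either retraction. The bounds (12) apply to it, and $\|A\|_*/\|A\|_2\to2$ as $\phi_0\to\frac\pi2$.

**Part 2.** Write $\varrho=\eta\rho$ with $0<\rho<1$. The exact projection of (13) keeps the eigenvectors and the smaller eigenvalue, and sets the larger eigenvalue to one. The step is therefore
$$\mathcal F(\rho,\phi)=\Big(\frac{\rho+|e^{i\chi}-\rho|}2,\ \ \phi+\pi+\arg(e^{i\chi}-\rho)\Big).$$
This analytic map depends on neither $\eta$ nor $\omega$. We find a trapping region for it on which $\sin\phi\ne0$.

Put $\rho=\frac12+x$. Write $\phi=a$ near $0$ and $\phi=\pi+a$ near $\pi$. In these two cases let $p=p_+=\frac{2c}{1-c}$ and $p=p_-=-\frac{2c}{1+c}$, respectively. Taylor expansion gives
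$$\chi=pa-\Big(\frac p6+\frac{p^2}4+\frac{p^3}3\Big)a^3+O(a^5),\qquad\arg(e^{i\chi}-\rho)=\chi\big(2+4x-\chi^2+O(x^2+\chi^4)\big).$$
With $\psi(p)=\frac p3+\frac{p^2}2+\frac{5p^3}3$, one step is
$$x'=a^2\Big(\frac{p^2}4+O(|x|+a^2)\Big),\qquad a'=a\big(1+2p+4px-\psi(p)a^2+O(x^2+a^4)\big).$$
Here $x'$ is even in $a$ and $a'$ is odd. With $y=a^2$, two steps starting near $\phi=0$ therefore have the form $(x,a)\mapsto(yf_1,-af_2)$, where $f_1,f_2$ are analytic in $(x,y,c)$. Writing $\ell_\pm=1+2p_\pm$,
$$f_1(0,0,c)=\tfrac14p_-^2\ell_+^2,\qquad f_2(0,0,c)=-\ell_+\ell_-=\frac{9c^2-1}{1-c^2}.$$

At $c_0=1/\sqrt5$ we have $f_2=1$ and $\partial_cf_2>0$. With $\varphi=\frac{1+\sqrt5}2$, the constants there are $p_+=\varphi$, $p_-=-\varphi^{-1}$, $\ell_+=\varphi^3$ and $\ell_-=-\varphi^{-3}$. At $(0,0,c_0)$ this gives
$$\begin{aligned}\alpha:=-(f_1\partial_xf_2+\partial_yf_2)&=\ell_-\big(4p_+f_1-\psi(p_+)\big)+\ell_+p_-p_+^2-\ell_+^3\psi(p_-)\\&=10\varphi+\tfrac{15}2>0 .\end{aligned}$$

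By the implicit function theorem, the equations $x=yf_1$ and $f_2=1$ have a solution with $y>0$ of order $c-c_0$ when $c$ is slightly above $c_0$. It is a fixed point of $(x,y)\mapsto(yf_1,yf_2^2)$. The Jacobian there is
$$\begin{pmatrix}y\,\partial_xf_1&f_1+y\,\partial_yf_1\\2y\,\partial_xf_2&1+2y\,\partial_yf_2\end{pmatrix},$$
with eigenvalues $O(y)$ and $1-2\alpha y+O(y^2)$. Fix $c>c_0$ so close to $c_0$ that both lie inside the unit disk.

A small compact neighborhood of the fixed point, contained in $\{y>0\}$, is then mapped into its own interior. This persists under small changes of $c$. On this neighborhood and on its image under one step of $\mathcal F$, the quantity $c|\sin\phi|$ is at least some $2\omega_0>0$, and necessarily $\omega_0<\frac12$. For $\omega$ near $\omega_0$, MACRO-spec started in the neighborhood follows $\mathcal F$ forever. So (12) holds at every step.

Finally, the algorithm is equivariant under left and right rotations, which change the phases of $z$ and $w$ independently. It is also invariant under positive scaling of $A$. These operations bring every nearby pair $(A,W_0)$ to the normal form above, with parameters $(c,\omega,\rho,\phi)$ that depend continuously on the pair. The conclusion therefore holds on an open set. ∎
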